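# Optimal Recovery of Piecewise Polynomial 3D Objects from a Fixed Number of Cone-Beam Radiographs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider 3D objects which are polynomial of bounded degree between disjoint closed $C^k$ surfaces, $k\ge2$, under uniform bounds on the geometry, the density and the contrast. No convexity is assumed, and the number and topology of the surfaces are unknown. We prove that one finite set of point sources, which can be placed in an arbitrarily small ball outside the field of view, determines all these objects with Lipschitz stability from $H^{-1/2}$ to $H^{-1}$. The complete X-ray transform satisfies the same estimate. Under white noise of level $\varepsilon$, these radiographs yield the mean square error $O(\varepsilon^{k/(k+1)})$, which is the exact minimax order once the class contains the small perturbations of a ball. For $k=2$ this is the rate $\varepsilon^{2/3}$ that Guo and Labate obtained, up to a logarithm, for piecewise $C^2$ objects observed along all lines. The number of sources is independent of $\varepsilon$. It necessarily depends on the bounds defining the class, and our proof does not make it explicit. No finite set of sources suffices if the pieces are arbitrary smooth functions.

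**Keywords** computed tomography · cone-beam transform · limited angle · sparse views · Lipschitz stability · minimax estimation

**Mathematics Subject Classification** 44A12 · 62G05 · 65R32

## 1 Introduction

X-ray tomography seeks a density $f$ on $\mathbb R^3$ from its line integrals

$$Pf(\Theta,x)=\int_{\mathbb R}f(x+t\Theta)\,dt,\qquad \Theta\in S^2,\ x\in\Theta^\perp .$$

Guo and Labate [15] studied this problem for functions which are $C^2$ away from a $C^2$ surface. They showed that, if $Pf$ is observed on all lines in white noise of level $\varepsilon$, shearlet thresholding has mean square error (MSE) $O(\varepsilon^{2/3}\log\varepsilon^{-1})$. They also showed that no estimator can improve the exponent, even on indicator functions of perturbed balls.

A scanner measures much less. It records finitely many *radiographs* $D_af$, each consisting of the integrals along the lines through one source $a$, and the sources may be confined to a small region. Such data determine neither a general function nor its shearlet coefficients. One would therefore expect the optimal rate to require views from all around the object, in a number that grows as $\varepsilon\to0$.

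We show that neither is required for objects made of homogeneous materials, or of polynomial pieces, with smooth separated interfaces. Let $\mathcal F$ be the class of these objects with given bounds on the $C^k$ geometry, degree, density and contrast (Definition 1). This class is infinite dimensional. Let $\Omega$ be a ball, however small, beyond one face of the cube containing the objects. Our main result, Theorem 1, states that every sufficiently dense finite set $\Gamma\subset\Omega$ satisfies

$$\|f-g\|_{H^{-1}(\mathbb R^3)}\le C\max_{a\in\Gamma}\|D_af-D_ag\|_{H^{-1/2}(\mathbb R^2)},\qquad f,g\in\mathcal F. \tag{1}$$

Half a derivative is lost, exactly as for the complete transform $P$ [18, Thm. II.5.1]. For the same class and the same sources, we obtain two consequences.

- From noisy radiographs, $f$ is recovered with MSE $O(\varepsilon^{k/(k+1)})$. For $k=2$ this is $O(\varepsilon^{2/3})$, with no logarithm.
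- From $N$ exact pixel values, $f$ is recovered with squared error $O(N^{-k/2})$. For $k=2$ this is the exponent of $N$-term shearlet approximation [14], in which the terms are selected with knowledge of $f$.

If $\mathcal F$ contains the small perturbations of a ball, the first rate cannot be improved by any fixed finite set of radiographs, and the second cannot be improved by any $N$ continuous measurements.

The number of sources and the constant in (1) come from a compactness argument, and we have no explicit bounds for them. Our estimator is a finite search, for which we claim no computational efficiency. The class is smaller than the one in [15], but some restriction is unavoidable: by Theorem 5, uniqueness fails for every finite set of sources if one allows arbitrary smooth pieces or drops the uniform bounds.

### 1.1 Background and Motivation

The linear theory of incomplete data is governed by tangent rays. A singularity is stably visible only when a measured line is tangent to it [19], and limited angle inversion is severely ill-posed [18, Ch. VI]. Infinitely many sources determine a general function, but finitely many do not [16]. The curvelet and shearlet methods of [5,15] use complete data. With limited angles, the invisible shearlet coefficients have been inferred by machine learning [4].

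Our starting point is Lemma 1 of [15]. It shows that a lens of width $r$ and thickness $r^2$ produces data of squared norm at most $r^6$, up to logarithms. A single view that crosses the lens *transversally* already gives $r^6$. Thus the information about the position of an interface is present without any tangent rays. The difficulty is that a ray crosses many interfaces, whose displacements may cancel. For a finite set of sources, this cancellation has to be excluded at all frequencies at once.

Earlier results on finitely many views are mainly of two kinds. The first concerns finite dimensional or sparse unknowns [1,2,3]. For planar cartoon images, the guarantee in [1] uses a number of angles that grows like a power of the inverse noise level. The second concerns Hammer's X-ray problem for convex bodies [10]. Planar convex bodies are determined by four suitable parallel X-rays [12] or point X-rays [23], and there is a consistent algorithm for noisy data [11]. We know of no earlier Lipschitz estimate, or sharp statistical rate, for a fixed number of views of an infinite dimensional class of nonconvex objects.

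One idea in our proof comes from the convex theory. Falconer [8] and Gardner [9] used the line through two sources, near which alternating projections from the sources act as a contraction. We combine this with the defect measures of Gérard [13] and Tartar [21]. The effect resembles the gain of compactness for expanding maps found by Lasota and Yorke [17].

In outline, if (1) fails, the normalized errors concentrate on a nonzero measure $\mu$ carried by the interfaces. A geometric lemma provides lines through $\Omega$ that meet the support of $\mu$ at most twice, however many interfaces they cross. Two sources on such a line force the error to be invariant under a dilation. This makes $\mu$ decay faster than area at every point of a relatively open part of its support, which is impossible.

### 1.2 Paper Organization

Section 2 defines the objects and describes the difference of two nearby ones. Section 3 proves the stability theorem. Section 4 derives the recovery rates, proves their optimality and examines the hypotheses. The geometric lemma is proved in the Appendix.

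## 2 The Objects and Their Radiographs

Let $Q=[0,1]^3$. Fix integers $k\ge2$, $m\ge0$ and a number $A\ge1$. We write $\|F\|_{C^k}=\sum_{|\alpha|\le k}\|\partial^\alpha F\|_\infty$ and

$$\gamma=\frac{2k}{2k+1}\ge\frac45 .$$

The norms of $H^s$ and $\dot H^s$ are defined by the Fourier weights $(1+|\xi|^2)^s$ and $|\xi|^{2s}$. The open disc of radius $\tau$ about $0\in\mathbb R^2$ is $B_\tau$.

**Definition 1** The class $\mathcal F=\mathcal F^k(A,m)$ consists of the functions $f$, vanishing outside $Q$ and with $|f|\le A$, for which there is $F\in C^k(\mathbb R^3)$ such that:

1. $\|F\|_{C^k}\le A$, $\ |F|+|\nabla F|\ge1/A$ everywhere, and $\Sigma_f=\{F=0\}\subset Q$;
2. on each component of $\mathbb R^3\setminus\Sigma_f$, $f$ is a polynomial of degree at most $m$;
3. at each point of $\Sigma_f$, the two one-sided limits of $f$ differ by at least $1/A$.

Any finite union of disjoint closed $C^k$ surfaces in $Q$ satisfies condition 1 for large $A$. The surfaces may be nested or knotted.

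Let $\Omega$ be an open ball whose closure lies in $\{x_3>1\}$. The detector is the plane $\{x_3=0\}$. For a source $a$ with $a_3>1$ and $y\in\mathbb R^2$, let $D_af(y)$ be the arc length integral of $f$ over the line through $a$ and $(y,0)$. Writing $x=(x',x_3)$, the projection from $a$ onto the detector is

$$\pi_a(x)=a'+\frac{a_3}{a_3-x_3}(x'-a').$$

A change of variables gives

$$\int D_af\,\psi\,dy=\int f(x)\,\frac{\psi_a(\pi_ax)}{(a_3-x_3)^2}\,dx,\qquad \psi_a(y)=a_3\,|(y,0)-a|\,\psi(y). \tag{2}$$

This defines $D_a$ on distributions supported in $Q$. It also gives $\|D_af\|_1\le C\|f\|_1$ for $f$ supported in $Q$, uniformly in $a\in\Omega$. The next fact is classical for functions [16].

**Lemma 1** *If a distribution $v$ supported in $Q$ satisfies $D_av=0$ for all $a\in\Omega$, then $v=0$.*

*Proof.* By (2), $v$ annihilates $(x'-a')^\alpha(a_3-x_3)^{-|\alpha|-2}$ for all multi-indices $\alpha$ and all $a\in\Omega$. Differentiate repeatedly in $a_3$ and then fix $a$. It follows that $(a_3-x_3)^{-2}v$ annihilates all polynomials in the three functions $(x'-a',1)/(a_3-x_3)$. These are smooth coordinates on $\{x_3<a_3\}$, and polynomials are dense in $C^\infty$. □

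### 2.1 The difference of two nearby objects

In this subsection $f_n,g_n\in\mathcal F$, $u_n=f_n-g_n$, and

$$0<\delta_n:=\|u_n\|_{H^{-1}}\to0 .$$

Constants may depend on the sequences and on the chosen coordinates, but not on $n$. Statements are meant for large $n$.

**Lemma 2** *After passing to a subsequence, there is a closed $C^{1,1}$ surface $\Sigma\subset Q$, possibly empty or disconnected, with the following properties.*

*(a) Each $x\notin\Sigma$ has a neighborhood on which $f_n$ and $g_n$ are polynomials.*

*(b) Let $x\in\Sigma$, and let $(z,t)\in\mathbb R^2\times\mathbb R$ be orthonormal coordinates centered at $x$ in which the tangent plane is $\{t=0\}$. For small $\rho>0$, in the cylinder $Z=B_{4\rho}\times(-4\rho,4\rho)$,*

$$f_n=p_n+J_n\chi_{\{t<\phi_n(z)\}},\qquad g_n=\tilde p_n+\tilde J_n\chi_{\{t<\tilde\phi_n(z)\}} .$$

*The four sequences of polynomials converge, and $|J_n|\ge1/(2A)$ on $Z$. The functions $\phi_n,\tilde\phi_n$ are bounded in $C^k$, are at most $\rho/2$ in absolute value, and converge in $C^1$ to the function whose graph is $\Sigma\cap Z$.*

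*Proof.* By the Arzelà–Ascoli theorem, the defining functions of $f_n$ converge in $C^1_{\rm loc}$ along a subsequence. The limit $F$ is $C^{1,1}$ and satisfies $|F|+|\nabla F|\ge1/A$. Put $\Sigma=\{F=0\}$. Uniform convergence gives (a) for $f_n$, and the implicit function theorem gives the graphs $\phi_n$.

Each polynomial piece is bounded by $A$ on a fixed ball. Covering $Q$ by finitely many neighborhoods and extracting again, we get $f_n\to f$ in $L^1$. The polynomial pieces then converge near every point. The limiting jump on $\Sigma$ is at least $1/A$ in absolute value. This gives the bound on $J_n$ for small $\rho$, and shows that $\Sigma$ is the set of essential discontinuities of $f$.

Apply the same argument to $g_n$. Since $\delta_n\to0$, the limit is again $f$, so the surface is again $\Sigma$. □

We call the coordinates in (b) a *chart at $x$*. In a chart, define the displacement and the layer between the two interfaces by

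$$h_n=\phi_n-\tilde\phi_n,\qquad s_n=J_n\big(\chi_{\{t<\phi_n\}}-\chi_{\{t<\tilde\phi_n\}}\big).$$

The coefficients of a polynomial of degree at most $m$ are its pairings with finitely many test functions, which can be supported in any given ball. Using balls away from $\Sigma$, including one on each side of the graph in $Z$, we obtain

$$u_n=s_n+O(\delta_n)\ \text{ uniformly in }Z,\qquad u_n=O(\delta_n)\ \text{ locally uniformly off }\Sigma. \tag{3}$$

If $u_n/\delta_n\to0$ weakly, the same argument gives (3) with $o(\delta_n)$ in place of $O(\delta_n)$.

Fix $\theta\in C_c^\infty(-2,2)$ with $\theta=1$ on $[-1,1]$.

**Lemma 3** *In every chart, with all norms taken over $B_{2\rho}$,*

$$\|h_n\|_2\le C\delta_n^{\gamma},\qquad \|h_n\|_2\big(\|h_n\|_{C^1}+\|h_n\|_\infty^{1/2}\big)\le C\delta_n^{16/15}. \tag{4}$$

*Proof.* Since $h_n$ is bounded in $C^2$, the Gagliardo–Nirenberg inequalities on a fixed disc give

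$$\|h_n\|_\infty\le C\|h_n\|_2^{2/3},\qquad\|h_n\|_{C^1}\le C\|h_n\|_2^{1/3}. \tag{5}$$

As $\frac43\gamma\ge\frac{16}{15}$, it suffices to prove the first estimate in (4).

Let $\psi\in C^1_c(B_{4\rho})$, and let $0<\tau\le\rho$ satisfy $|h_n|\le\tau$ on $\operatorname{supp}\psi$. The function

$$\Phi(z,t)=\psi(z)\,\theta\big((t-\phi_n(z))/\tau\big)\big/J_n(z,t)$$

is supported in $Z$ and satisfies $\int s_n\Phi=\int h_n\psi$. By (3),

$$\Big|\int h_n\psi\Big|\le C\delta_n\|\Phi\|_{H^1}\le C\delta_n\big(\tau^{-1/2}\|\psi\|_2+\tau^{1/2}\|\nabla\psi\|_2\big).$$

Let $\zeta\in C_c^\infty(B_{4\rho})$. Let $K_\sigma$ be an even, smooth, compactly supported mollifier at scale $\sigma\le1$, whose moments of orders $1,\dots,k-1$ vanish. Taking $\psi=\zeta\,(K_\sigma*\varphi)$ with $\|\varphi\|_2=1$ bounds $\|K_\sigma*(\zeta h_n)\|_2$. Taylor's formula bounds the remainder by $C\sigma^k$. Hence

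$$\|\zeta h_n\|_2\le C\big(\sigma^k+\delta_n\tau^{-1/2}+\delta_n\tau^{1/2}\sigma^{-1}\big)\quad\text{if }|h_n|\le\tau\le\rho\text{ on }\operatorname{supp}\zeta .$$

First take $\zeta=1$ on $B_{3\rho}$, $\tau=\rho$ and $\sigma=\delta_n^{1/3}$. This gives $\|h_n\|_{L^2(B_{3\rho})}\le C\delta_n^{2/3}$, so $|h_n|\le C\delta_n^{4/9}$ on $B_{3\rho}$ by (5).

Next take $\zeta$ supported in $B_{3\rho}$ and equal to $1$ on $B_{2\rho}$, with $\tau=\sigma=\delta_n^{2/(2k+1)}$. This is allowed because $2/(2k+1)\le2/5<4/9$. All three terms then equal $\delta_n^\gamma$. □

**Corollary 1** *There is $C=C(k,A,m)$ such that, for all $f,g\in\mathcal F$,*

$$\|f-g\|_2^2\le2A\|f-g\|_1\le C\|f-g\|_{H^{-1}}^{\gamma}. \tag{6}$$

*Proof.* The first inequality is clear. If the second fails, there are pairs with $\|u_n\|_1>n\delta_n^\gamma$. Then $0<\delta_n\to0$. Lemma 2, (3), (4) and a finite cover of $Q$ give $\|u_n\|_1\le C\delta_n^\gamma$ along a subsequence, a contradiction. □

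## 3 Inversion from Finitely Many Radiographs

### 3.1 Defect measures and dilations

We say that a sequence of functions on $\mathbb R^2$ is *negligible at $z_0$* if its product with some fixed smooth cutoff, equal to $1$ near $z_0$, tends to $0$ in $H^{-1/2}$.

Interpolation between $L^2$ and $H^1$, followed by duality, gives

$$\|\zeta b\|_{H^{-1/2}}\le C\|\zeta\|_\infty^{1/2}\|\zeta\|_{W^{1,\infty}}^{1/2}\|b\|_{H^{-1/2}}. \tag{7}$$

So negligible sequences may be multiplied by functions that are bounded in $C^1$.

They may also be composed with changes of variables. Suppose that $R_n$ is bounded in $C^2$ and converges in $C^1$ to a map $R$ with $DR(z_0)$ invertible. If $b_n$ is negligible at $R(z_0)$, then $b_n\circ R_n$ is negligible at $z_0$. Indeed, for a cutoff $\zeta$ of small support, the adjoint maps $\psi\mapsto(\zeta\psi/|\det DR_n|)\circ R_n^{-1}$ are uniformly bounded on $L^2$ and $H^1$, hence on $H^{1/2}$.

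We need only the simplest form of the measures of [13,21].

**Lemma 4** *Let $b_n\to0$ weakly in $H^{-s}(\mathbb R^d)$, with supports in a fixed compact set. Along a subsequence there is a finite measure $\nu$, called the defect measure, such that*

$$\|\zeta b_n\|^2_{H^{-s}}\to\int\zeta^2\,d\nu\qquad\text{for all real }\zeta\in C_c^\infty .$$

*If $d=2$ and $s=1/2$, then also $\|\zeta_nb_n\|^2_{\dot H^{-1/2}}\to\int\zeta^2d\nu$ whenever the real functions $\zeta_n$ are uniformly Lipschitz, are supported in a fixed compact set, and converge uniformly to $\zeta$.*

*Proof.* Let $\Lambda$ be the Fourier multiplier $(1+|\xi|^2)^{1/2}$, and let $\nu$ be a weak-$*$ limit of $|\Lambda^{-s}b_n|^2dx$. The commutator $[\Lambda^{-s},\zeta]$ has order $-s-1$, and $b_n\to0$ in $H^{-s-1}$ by Rellich's theorem. This proves the first claim.

By (7) and mollification of $\zeta$, the first claim extends to $\zeta_nb_n$. The Fourier transforms of $\zeta_nb_n$ tend to $0$ locally uniformly. The weight $|\xi|^{-1}$ is locally integrable, and its ratio to $(1+|\xi|^2)^{-1/2}$ tends to $1$ at infinity. So the two norms have the same limit. □

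The next lemma is the reason for working in a negative norm. In $L^2$, the same computation would give only the decay rate of area.

**Lemma 5** *Let $b_n$ be functions as in Lemma 4, with $d=2$, $s=1/2$ and defect measure $\nu$. Suppose that, on a neighborhood of $0$:*

- *the maps $T_n$ are bounded in $C^2$ and converge in $C^1$ to $T$, where $T(0)=0$, $DT(0)=\lambda I$ and $0<\lambda<1$;*
- *the real functions $w_n$ are bounded in $C^1$ and converge uniformly to $w$, where $w(0)=1$.*

*If $b_n-w_n\,(b_n\circ T_n)$ is negligible at $0$, then $\nu(B_\tau)=O(\tau^{5/2})$ as $\tau\to0$.*

*Proof.* Let $\kappa>0$ be small. In this proof $C$ is an absolute constant. Choose $\tau_0$ so that the cutoff in the hypothesis equals $1$ on $\overline B_{\tau_0}$, and so that $|w-1|<\kappa$ and $\|DT_n-\lambda I\|\le\kappa\lambda$ there for large $n$.

Redefine $T_n-\lambda I$ outside this disc by composing it with the nearest point projection onto the disc, and do the same for $T$. The resulting maps are homeomorphisms of $\mathbb R^2$ that multiply distances by factors between $(1-\kappa)\lambda$ and $(1+\kappa)\lambda$. From the identity

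$$\|\psi\|_{\dot H^{1/2}}^2=c\iint\frac{|\psi(z)-\psi(z')|^2}{|z-z'|^3}\,dz\,dz'$$

we get $\|\psi\circ T_n\|^2_{\dot H^{1/2}}\le(1+C\kappa)\lambda^{-1}\|\psi\|^2_{\dot H^{1/2}}$. By duality,

$$\|g\|^2_{\dot H^{-1/2}}\le(1+C\kappa)\lambda^{-1}\big\|(\det DT_n)\,(g\circ T_n)\big\|^2_{\dot H^{-1/2}} .$$

Let $\tau\le\tau_0$ and $\zeta\in C_c^\infty(B_\tau)$. Apply this inequality to $g=\zeta_nb_n$, where

$$\zeta_n=(\zeta w_n/\det DT_n)\circ T_n^{-1}.$$

The function on the right is $\zeta w_n(b_n\circ T_n)$. It differs from $\zeta b_n$ by $o(1)$ in $H^{-1/2}$, hence also in $\dot H^{-1/2}$, because the supports are bounded. Lemma 4 applies to both sides. Since $w\ge1-\kappa$ and $\det DT\le(1+\kappa)^2\lambda^2$, it gives

$$\int(\zeta\circ T^{-1})^2\,d\nu\le(1+C\kappa)\lambda^3\int\zeta^2\,d\nu .$$

Let $\zeta$ increase to $\chi_{B_\tau}$, and put $\beta=(1-\kappa)\lambda$, so that $T(B_\tau)\supset B_{\beta\tau}$. If $\kappa$ is small enough, then $(1+C\kappa)\lambda^3\le\beta^{5/2}$. Thus $\nu(B_{\beta\tau})\le\beta^{5/2}\nu(B_\tau)$ for all $\tau\le\tau_0$, and iteration completes the proof. □

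### 3.2 The stability estimate

The following geometric fact takes the place of convexity. It is proved in the Appendix.

**Lemma 6** *Let $\Sigma\subset Q$ be a closed $C^{1,1}$ surface, and let $S\subset\Sigma$ be compact and nonempty. There is a nonempty relatively open set $S_0\subset S$ such that each point of $S_0$ lies on a line which meets $\Omega$, is transversal to $\Sigma$ at every common point, and contains at most two points of $S$.*

We allow the detector to have pixels. For $0<r\le1$, let $\Pi_r$ replace a function by its averages on the squares of the grid $r\mathbb Z^2$. Let $\Pi_0$ be the identity. A set $\Gamma\subset\Omega$ is *$\eta$-dense* if every point of $\Omega$ is within distance $\eta$ of it.

**Theorem 1** *There are $\eta>0$ and $C$, depending only on $k,A,m$ and $\Omega$, such that for every finite $\eta$-dense set $\Gamma\subset\Omega$, all $f,g\in\mathcal F^k(A,m)$ and all $0\le r\le1$,*

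$$\|f-g\|_{H^{-1}}\le C\Big(\max_{a\in\Gamma}\|\Pi_rD_a(f-g)\|_{H^{-1/2}}+r^{k+1/2}\Big). \tag{8}$$

*In particular (1) holds, and the radiographs from $\Gamma$ distinguish all members of the class.*

*Proof.* Suppose not. Then there are $1/n$-dense sets $\Gamma_n$, numbers $r_n$, and differences $u_n=f_n-g_n$ with $\delta_n=\|u_n\|_{H^{-1}}>0$, such that

$$\max_{a\in\Gamma_n}\|\Pi_{r_n}D_au_n\|_{H^{-1/2}}+r_n^{k+1/2}\le\delta_n/n. \tag{9}$$

The $\delta_n$ are bounded, so $r_n\to0$. Since $1-\gamma=1/(2k+1)$, we also have

$$r_n^{1/2}\delta_n^\gamma=o(\delta_n). \tag{10}$$

Put $v_n=u_n/\delta_n$.

**Step 1: $v_n$ tends weakly to zero.** Along a subsequence, $v_n\to v$ weakly in $H^{-1}$. Given $a\in\Omega$, choose $a_n\in\Gamma_n$ with $a_n\to a$. For $\psi\in C_c^\infty(\mathbb R^2)$ we have $\|\psi-\Pi_r\psi\|_\infty\le Cr$. Therefore, by (6), (9) and (10),

$$|\langle D_{a_n}u_n,\psi\rangle|\le|\langle\Pi_{r_n}D_{a_n}u_n,\psi\rangle|+Cr_n\|u_n\|_1=o(\delta_n).$$

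By (2), $\langle D_{a_n}v_n,\psi\rangle\to\langle D_av,\psi\rangle$. Hence $D_av=0$ for all $a\in\Omega$, and $v=0$ by Lemma 1.

It follows that $u_n\to0$ weakly. The $u_n$ are bounded in $L^2$ and supported in $Q$, so $\delta_n\to0$ by Rellich's theorem. We pass to a subsequence for which Section 2.1 applies, with $o(\delta_n)$ in (3), and for which $v_n$ has a defect measure $\mu$ in $H^{-1}(\mathbb R^3)$.

Since $\|v_n\|_{H^{-1}}=1$, $\mu$ is a probability measure. By (3), its support $S$ is contained in $\Sigma$.

**Step 2: $\mu$ is controlled by the displacements.** Fix a chart and put $b_n=h_n/\delta_n$. For real $\zeta\in C_c^\infty(B_{2\rho})$, let $\zeta^\sharp(z,t)=\zeta(z)\theta(t/\rho)$. We claim that, uniformly in $\Phi\in H^1(\mathbb R^3)$,

$$\int\zeta^\sharp v_n\Phi\,dx=\int\zeta(z)b_n(z)\,(J_n\Phi)(z,\phi_n(z))\,dz+o(1)\|\Phi\|_{H^1}. \tag{11}$$

By (3), we may replace $u_n$ by $s_n$. Between the two graphs, $\zeta^\sharp=\zeta$, and $J_n\Phi$ differs from its value at $t=\phi_n(z)$ by at most

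$$|h_n(z)|^{1/2}\,\|\partial_t(J_n\Phi)(z,\cdot)\|_{L^2(-\rho,\rho)}.$$

The resulting error in (11) is at most $C\delta_n^{-1}\|h_n\|_2\|h_n\|_\infty^{1/2}\|\Phi\|_{H^1}$. So (4) proves the claim.

Fix $\zeta_0\in C_c^\infty(B_{3\rho})$ equal to $1$ on $B_{2\rho}$. The trace maps $\Phi\mapsto\zeta_0(z)(J_n\Phi)(z,\phi_n(z))$ are uniformly bounded from $H^1$ to $H^{1/2}$. Conversely, let $E:H^{1/2}(\mathbb R^2)\to H^1(\mathbb R^3)$ be an extension operator from $\{t=0\}$. Then

$$\Phi=\zeta_0(z)\,\theta(t/\rho)\,(E\psi)(z,t-\phi_n(z))/J_n$$

satisfies $\|\Phi\|_{H^1}\le C\|\psi\|_{H^{1/2}}$, and the trace of $J_n\Phi$ on the graph over $B_{2\rho}$ is $\psi$. Thus (11) yields

$$C^{-1}\int(\zeta^\sharp)^2d\mu\le\limsup_n\|\zeta b_n\|^2_{H^{-1/2}}\le C\int(\zeta^\sharp)^2d\mu. \tag{12}$$

Here $C$ is independent of $\zeta$, and (12) holds along every further subsequence. In particular, $b_n$ is negligible at $0$ if and only if the center of the chart is not in $S$.

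The sequence $\zeta b_n$ also tends weakly to zero in $H^{-1/2}$. It is bounded by (12). For $\psi\in C_c^\infty(B_{4\rho})$, the functions $\psi(z)\theta(t/\rho)/J_n$ converge in $H^1$, and using them in (11) gives $\int\zeta b_n\psi\to0$.

**Step 3: the relation given by one source.** Let $\ell$ be a line which meets $\Omega$ and $\Sigma$ and is transversal to $\Sigma$ at every common point. These points $x^1,\dots,x^M$ are finite in number. The line crosses the detector at a point $y_0$. Fix $a\in\ell\cap\Omega$, and choose $a_n\in\Gamma_n$ with $a_n\to a$.

Take a chart at each $x^i$. Let $X_{i,n}(z)$ be the point with chart coordinates $(z,\phi_{i,n}(z))$, and let $N_{i,n}=(-\nabla\phi_{i,n},1)$ in these coordinates. Let $\omega_{i,n}(z)$ be the unit vector from $a_n$ toward $X_{i,n}(z)$. Near $z=0$, define

$$\Psi_{i,n}=\pi_{a_n}\circ X_{i,n},\qquad c_{i,n}=\frac{J_{i,n}\circ X_{i,n}}{|N_{i,n}\cdot\omega_{i,n}|}.$$

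The functions $c_{i,n}$ are bounded in $C^1$, are bounded away from zero, and converge uniformly. The maps $\Psi_{i,n}$ are bounded in $C^2$ and converge in $C^1$. By transversality, they have inverses with the same two properties on a small disc $V$ about $y_0$.

We claim that, for $V$ small enough,

$$D_{a_n}u_n=\sum_{i=1}^M(c_{i,n}h_{i,n})\circ\Psi_{i,n}^{-1}+o(\delta_n)\qquad\text{in }L^2(V). \tag{13}$$

Choose small disjoint balls about the $x^i$. For small $V$, the lines from $a_n$ to $V$ stay at a fixed distance from $\Sigma$ outside these balls. By (3), up to a uniform error $o(\delta_n)$, we only need to integrate $s_n$ in each ball.

Drop the index $i$, put $z=\Psi_n^{-1}(y)$, and parametrize the line as $X_n(z)+\sigma\omega_n(z)$. Within the ball, the functions $t-\phi_n$ and $t-\tilde\phi_n$ are monotone along the line in the same sense, with derivatives bounded away from zero. The first vanishes at $\sigma=0$. The second equals $h_n(z)$ at $\sigma=0$, and its derivative is

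$$N_n(z)\cdot\omega_n(z)+O(|\sigma|+\|h_n\|_{C^1}).$$

Its zero $\sigma_*$ therefore satisfies

$$|\sigma_*|=\frac{|h_n(z)|}{|N_n(z)\cdot\omega_n(z)|}\big(1+O(\|h_n\|_{C^1})\big).$$

On the line, $s_n$ equals $\operatorname{sgn}(h_n(z))J_n$ between $0$ and $\sigma_*$, and vanishes elsewhere in the ball. Its integral is

$$c_n(z)h_n(z)+O\big(|h_n(z)|\,\|h_n\|_{C^1}\big).$$

By (4), this proves (13). It also follows that $\|D_{a_n}u_n\|_{L^2(V)}\le C\delta_n^\gamma$.

We now remove the pixels. The double integral formula for the $\dot H^{1/2}$ norm, used on each pixel, gives $\|(I-\Pi_r)\psi\|_2\le Cr^{1/2}\|\psi\|_{H^{1/2}}$. If $\zeta\in C_c^\infty(V)$, then $(I-\Pi_{r_n})(\zeta\psi)$ is supported in $V$ for large $n$. By duality and (10),

$$\|\zeta(I-\Pi_{r_n})D_{a_n}u_n\|_{H^{-1/2}}\le Cr_n^{1/2}\delta_n^\gamma=o(\delta_n).$$

Together with (9) and (13), this shows that

$$\sum_{i:\ x^i\in S}(c_{i,n}b_{i,n})\circ\Psi_{i,n}^{-1}\quad\text{is negligible at }y_0. \tag{14}$$

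The terms with $x^i\notin S$ have been omitted, since they are negligible by Step 2.

**Step 4: two sources on one line.** Let $S_0\subset S$ be given by Lemma 6. Take $x^1\in S_0$ and the corresponding line $\ell$. If $x^1$ were the only point of $S$ on $\ell$, then $b_{1,n}$ would be negligible at $0$ by (14), contrary to Step 2. So $\ell\cap S=\{x^1,x^2\}$.

Choose distinct points $a,a^*\in\ell\cap\Omega$, and apply Step 3 to both, using the same charts. A star marks the quantities belonging to $a^*$. Put

$$R_n=\Psi_{2,n}^{-1}\circ\Psi_{1,n},\qquad R_n^*=(\Psi^*_{2,n})^{-1}\circ\Psi^*_{1,n}.$$

By (14), both sequences

$$c_{1,n}b_{1,n}+(c_{2,n}b_{2,n})\circ R_n,\qquad (c^*_{1,n}b_{1,n})\circ(R^*_n)^{-1}+c^*_{2,n}b_{2,n}$$

are negligible at $0$. Eliminating $b_{2,n}$, we find that $b_{1,n}-w_n(b_{1,n}\circ T_n)$ is negligible at $0$, where

$$T_n=(R_n^*)^{-1}\circ R_n,\qquad w_n=\frac{c^*_{1,n}\circ T_n}{c_{1,n}}\cdot\Big(\frac{c_{2,n}}{c^*_{2,n}}\circ R_n\Big).$$

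These sequences have the regularity and convergence required in Lemma 5, and $T(0)=0$. Both sources lie on $\ell$, so $c_{i,n}(0)$ and $c^*_{i,n}(0)$ have the same limit. Hence $w(0)=1$.

To compute $DT(0)$, let $L$ be the linear projection onto the detector plane parallel to $\ell$. For $x\in\ell\cap Q$,

$$D\pi_a(x)=\frac{a_3}{a_3-x_3}\,L .$$

If $L_i$ is the restriction of $L$ to the tangent plane at $x^i$, the limit $R$ of $R_n$ satisfies

$$DR(0)=\frac{a_3-x^2_3}{a_3-x^1_3}\,L_2^{-1}L_1 .$$

The same formula holds for $a^*$. Consequently

$$DT(0)=\lambda I,\qquad\lambda=\frac{(a_3-x_3^2)(a_3^*-x_3^1)}{(a_3-x_3^1)(a_3^*-x_3^2)}>0 .$$

The numerator minus the denominator is $(a_3-a_3^*)(x_3^2-x_3^1)$, which is nonzero because $\ell$ is not horizontal. Exchanging $a$ and $a^*$ if necessary, we have $\lambda<1$.

Cut off $b_{1,n}$ near $0$, and take a defect measure $\nu$ along a further subsequence. This does not change $\mu$. By Lemma 5 and (12),

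$$\mu(B(x^1,\tau))\le C\nu(B_{2\tau})=O(\tau^{5/2})=o(\tau^2)\qquad(\tau\to0). \tag{15}$$

**Step 5: conclusion.** Estimate (15) holds at every point of $S_0$. For $\kappa>0$ and $j\ge1$, let $S_{\kappa,j}$ be the set of $x\in S_0$ such that $\mu(B(x,\tau))\le\kappa\tau^2$ for all $\tau<1/j$. With open balls, this set is relatively closed in $S_0$.

It lies in the compact surface $\Sigma$, so for small $\tau$ it is covered by $C_\Sigma\tau^{-2}$ balls of radius $\tau$ centered in it. Thus $\mu(S_{\kappa,j})\le C_\Sigma\kappa$. These sets increase to $S_0$ as $j\to\infty$, and $\kappa$ is arbitrary, so $\mu(S_0)=0$. This is impossible for a nonempty relatively open subset of $\operatorname{supp}\mu$. □

Step 4 uses the different magnifications produced by two sources at different depths. The argument therefore does not apply to parallel beams.

## 4 Optimal Inversion of Sampled and Noisy Radiographs

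For a finite set $\Gamma\subset\{x_3>1\}$, let $\mathcal D$ be a detector square with integer vertices that contains $\pi_a(Q)$ for all $a\in\Gamma$. The noisy observations are

$$Y_a=D_af+\varepsilon W_a,\qquad a\in\Gamma, \tag{16}$$

where the $W_a$ are independent standard white noises on $\mathcal D$. In this section, constants may depend on $\Gamma$ and $\mathcal D$.

### 4.1 Recovery from pixel data

**Theorem 2** *Let $\Gamma$ be as in Theorem 1, let $1/r$ be a positive integer, and let $N=\#\Gamma\,|\mathcal D|\,r^{-2}$ be the total number of pixels. If $f,g\in\mathcal F^k(A,m)$ produce the same $N$ pixel averages, then*

$$\|f-g\|_2^2\le CN^{-k/2}.$$

*Proof.* By (6) and (8), $\|f-g\|_2^2\le Cr^{(k+1/2)\gamma}=Cr^k$. □

For noisy data with $0<\varepsilon\le1$, set $r=1/\lceil\varepsilon^{-1/(k+1)}\rceil$. For a family $y=(y_a)_{a\in\Gamma}$ of data on $\mathcal D$, extended by zero, write

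$$\|y\|_*=\max_{a\in\Gamma}\|\Pi_ry_a\|_{H^{-1/2}},$$

and let $Dg=(D_ag)_{a\in\Gamma}$. The pixel data of $\mathcal F$ form a bounded subset of a finite dimensional space. So there is a finite set $\mathcal N_\varepsilon\subset\mathcal F$ such that every $f\in\mathcal F$ has some $g\in\mathcal N_\varepsilon$ with $\|Df-Dg\|_*\le\varepsilon$. Define

$$\tilde f=\operatorname*{arg\,min}_{g\in\mathcal N_\varepsilon}\|Y-Dg\|_*, \tag{17}$$

breaking ties by a fixed order.

**Theorem 3** *Let $\Gamma$ be as in Theorem 1. In the model (16), the estimator (17) satisfies*

$$\sup_{f\in\mathcal F^k(A,m)}E\|\tilde f-f\|_2^2\le C\varepsilon^{k/(k+1)},\qquad0<\varepsilon\le1 .$$

*Proof.* By the triangle inequality, $\|D\tilde f-Df\|_*\le2\varepsilon\|W\|_*+\varepsilon$.

We have $\Pi_rW_a=r^{-1}\sum_I\xi_I\chi_I$, where $I$ runs over $O(r^{-2})$ pixels and the $\xi_I$ are independent standard Gaussians. By scaling, $\|\chi_I\|^2_{H^{-1/2}}\le\|\chi_I\|^2_{\dot H^{-1/2}}=Cr^3$. Hence $E\|W\|_*^2\le C/r$. Theorem 1 now gives

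$$E\|\tilde f-f\|_{H^{-1}}\le C(\varepsilon r^{-1/2}+r^{k+1/2})\le Cr^{k+1/2}.$$

By (6) and Jensen's inequality, $E\|\tilde f-f\|_2^2\le Cr^k$. □

### 4.2 Analysis of the rates

Both rates are sharp. We use a hypercube of perturbed balls, as in [5,15]. For part (ii) we apply the Borsuk–Ulam theorem, as in the theory of nonlinear widths [6].

**Theorem 4** *There is $A_0(k)$ such that the following hold for $A\ge A_0(k)$, $m\ge0$ and $\mathcal F=\mathcal F^k(A,m)$.*

*(i) For every finite $\Gamma\subset\{x_3>1\}$ there is $c>0$ such that, in the model (16) and for small $\varepsilon$,*

$$\inf_{\tilde f}\sup_{f\in\mathcal F}E\|\tilde f-f\|_2^2\ge c\,\varepsilon^{k/(k+1)} .$$

*(ii) There is $c>0$ such that, for every $N\ge1$ and every map $\mathcal M:\mathcal F\to\mathbb R^N$ continuous in $L^1$, some $f,g\in\mathcal F$ satisfy $\mathcal Mf=\mathcal Mg$ and $\|f-g\|_2^2\ge cN^{-k/2}$.*

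*Proof.* Let $\Sigma_0$ be the sphere of radius $1/4$ at the center of $Q$. Fix a smooth defining function $F_0$ for $\Sigma_0$ which is positive inside and constant near infinity. For large $A$, we have $\|F_0\|_{C^k}\le A-1$ and $|F_0|+|\nabla F_0|\ge2/A$.

Let $b$ be a smooth bump supported in the unit ball, with $0\le b\le1$ and $b=1$ on the ball of radius $1/2$. In a fixed cap of $\Sigma_0$, choose $M\simeq r^{-2}$ points $x^i$ at mutual distances greater than $2r$. For $\xi\in[-1,1]^M$, set

$$F_\xi=F_0+\kappa r^k\sum_{i=1}^M\xi_i\,b\big((x-x^i)/r\big),\qquad f_\xi=\chi_{\{F_\xi>0\}}.$$

For a small fixed $\kappa>0$ and all small $r$, we have $f_\xi\in\mathcal F$. The lenses

$$E_i=\{x:\ -\kappa r^kb((x-x^i)/r)<F_0(x)\le0\}$$

are disjoint, have volume $\simeq r^{k+2}$, and lie within $Cr^k$ of $\Sigma_0$.

(i) The lines from $\Gamma$ are tangent to $\Sigma_0$ along finitely many circles. Choose a closed cap that avoids them. A line from a source then meets $E_i$ in length at most $Cr^k$, and the shadow of $E_i$ has area at most $Cr^2$. Thus $\|D_a\chi_{E_i}\|_2^2\le Cr^{2k+2}$.

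For $\xi\in\{0,1\}^M$ we have $f_\xi=f_0+\sum\xi_i\chi_{E_i}$. With $r=\varepsilon^{1/(k+1)}$, the laws of the data at neighboring vertices have bounded Kullback–Leibler divergence.

Given an estimator $\tilde f$, let $\tilde\xi_i\in\{0,1\}$ be nearest to its mean on $E_i$. Then

$$\|\tilde f-f_\xi\|_2^2\ge\tfrac14\sum_i|E_i|\,|\tilde\xi_i-\xi_i|.$$

Assouad's lemma [22, Thm. 2.12] says that bounded divergences between neighbors force $\max_\xi E\sum_i|\tilde\xi_i-\xi_i|\ge cM$. The risk is therefore at least $cMr^{k+2}\simeq r^k$.

(ii) Take $r\simeq N^{-1/2}$ with $M\ge2N$. A nonzero polynomial $p$ of degree at most $N$ vanishes at no more than $N$ of the integers $1,\dots,M$. By compactness, there is $K$ such that every $p$ in the unit sphere of this polynomial space satisfies $|Kp(i)|\ge1$ for at least $M-N$ indices.

Let $\xi_i(p)$ be $Kp(i)$ truncated to $[-1,1]$. The map $p\mapsto\mathcal Mf_{\xi(p)}$ is continuous from $S^N$ to $\mathbb R^N$. By the Borsuk–Ulam theorem, $\mathcal Mf_\xi=\mathcal Mf_{-\xi}$ for some $\xi=\xi(p)$. These two functions differ on every $E_i$ with $|\xi_i|=1$. Their squared distance is at least $cNr^{k+2}\simeq N^{-k/2}$. □

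### 4.3 The role of the hypotheses

The existence of invisible functions for finitely many sources is classical [16]. The following version shows that they can be piecewise constant with smooth interfaces. The dimension count is Tamari's argument for common multiples in amenable group rings [20].

**Theorem 5** *Let $\Gamma\subset\{x_3>1\}$ be finite and nonempty. There is a nonzero linear combination $u$ of indicator functions of disjoint closed balls in $Q$ such that $D_au=0$ for all $a\in\Gamma$. There is also a nonzero smooth function supported in $Q$ with this property.*

The first function belongs to $\mathcal F^k(A,0)$ for large $A$, so the sources must depend on $A$. The second shows that polynomial pieces cannot be replaced by arbitrary smooth ones.

*Proof.* Treat $\lambda$ as an indeterminate. Let $G$ be the group generated by the homotheties $H_a(x)=a+\lambda(x-a)$, $a\in\Gamma$. It is solvable, hence amenable. By Følner's criterion [7], there is a finite set $E\subset G$ such that $E_a=E\cap H_a^{-1}E$ satisfies

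$$\#E_a>(1-1/\#\Gamma)\,\#E\qquad\text{for all }a\in\Gamma.$$

Since $H_a$ has infinite order, left multiplication by $1-H_a$ is injective on the group ring $\mathbb R[G]$. Each subspace $(1-H_a)\mathbb R[E_a]$ of $\mathbb R[E]$ therefore has codimension less than $\#E/\#\Gamma$. So these subspaces share a nonzero element $\sigma$.

Give $\lambda$ a real value near $1$, avoiding the finitely many values at which two elements of $E$ coincide. A map $g$ with linear part $\lambda^jI$ acts on functions by $g\cdot\varphi=\lambda^{-j}\varphi\circ g^{-1}$. Since $D_a(H_a\cdot\varphi)=D_a\varphi$, we have $D_a(\sigma\cdot\varphi)=0$ for all $a\in\Gamma$.

The elements of $E$ are distinct affine maps close to the identity. A small closed ball about a generic point near the center of $Q$ therefore has disjoint images, all inside $Q$. Take $\varphi$ to be its indicator function, or a nonzero smooth function supported in it, and put $u=\sigma\cdot\varphi$. □

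## 5 Appendix: The Proof of Lemma 6

**(I)** We first find one line $\ell_0$ which meets $\Omega$, contains one or two points of $S$, and is transversal to $\Sigma$ at those points.

Let $a$ be the center of $\Omega$. For $\omega\in S^2$, put $q(\omega)=\max_{x\in S}(x-a)\cdot\omega$. Then $q(e_3)<0<q(-e_3)$, so $q(\omega_0)=0$ for some $\omega_0$.

Consider a point $c=-K\omega$ with $K$ large, and any point $x\in S$ farthest from $c$. Let $H$ be the plane through $x$ orthogonal to $x-c$. The set $S$ lies in the closed ball about $c$ of radius $R=|x-c|$, so $H\cap S=\{x\}$.

Since $|x-c|^2=|x|^2+2Kx\cdot\omega+K^2$, we have $(x-a)\cdot\omega=q(\omega)+O(1/K)$. The unit normal of $H$ is $\omega+O(1/K)$. Thus the distance from $a$ to $H$ is $|q(\omega)|+O(1/K)$. Taking $\omega$ near $\omega_0$ and $K$ large, we obtain a nonempty open set $U$ of centers $c$ for which every such plane $H$ meets $\Omega$.

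*Case 1: for some $c\in U$ and some farthest point $x$, $H$ is not the tangent plane of $\Sigma$ at $x$.* The two planes intersect in a line. Join $x$ to a point of the disc $H\cap\Omega$ which is not on that line. This gives $\ell_0$.

*Case 2: $H$ is always the tangent plane.* Let $\mathbf n$ be a Lipschitz unit normal field on $\Sigma$. Every $c\in U$ then has the form $x+t\mathbf n(x)$, where $x$ is a farthest point from $c$.

The map $(x,t)\mapsto x+t\mathbf n(x)$ is locally Lipschitz, so it sends null subsets of $\Sigma\times\mathbb R$ to null subsets of $\mathbb R^3$. By Rademacher's theorem, we can choose $c\in U$ with a farthest point $x$ at which $\mathbf n$ is differentiable.

Use orthonormal coordinates $(z,t)$ centered at $x$, with the $t$-axis along $x-c$. Then

$$S\subset\{t\le-|z|^2/(2R)\}, \tag{18}$$

and $\Sigma$ is locally a graph $t=\phi(z)$. Choose a unit vector $e\in\mathbb R^2$ such that the line $\ell_*=\{(se,0):s\in\mathbb R\}$ meets $\Omega$. Let $V$ be the plane spanned by $\ell_*$ and the $t$-axis. Every line in $V$ close to $\ell_*$ meets $\Omega$, and by (18) it can meet $S$ only close to $x$.

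If $x$ is isolated in $S\cap V$, rotate $\ell_*$ slightly about $x$ within $V$. The new line meets $S$ only at $x$ and is transversal there.

Otherwise, put $g(s)=\phi(se)$. There are nonzero numbers $s_j\to0$ with $(s_je,g(s_j))\in S$. By the choice of $x$, we have $g'(s)=\kappa s+o(s)$ for some $\kappa$, and (18) forces $\kappa\le-1/R$. So $g'$ has a fixed nonzero sign on each side of $0$, near $0$.

For large $j$, the line in $V$ at height $t=g(s_j)<0$ therefore meets $\Sigma$ near $x$ at most twice, and transversally. It contains a point of $S$. This gives $\ell_0$.

**(II)** Each point of $\ell_0\cap S$ has a neighborhood in which all lines close to $\ell_0$ cross $\Sigma$ exactly once, transversally. By compactness, these lines miss $S$ outside those neighborhoods. Hence all lines close to $\ell_0$ meet $\Omega$ and contain at most two points of $S$, at which they are transversal to $\Sigma$.

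Fix $x^0\in\ell_0\cap S$, and let $S_0$ be the intersection of $S$ with a small open ball about $x^0$. For $x\in S_0$, the lines through $x$ with directions in some nonempty open set have these properties.

The map sending $y\in\Sigma\setminus\{x\}$ to the line through $x$ and $y$ is a $C^1$ map between manifolds of dimension two. Its critical points are exactly the points where that line is tangent to $\Sigma$. By Sard's theorem, our open set of directions contains a regular value. The corresponding line is transversal to $\Sigma$ at every common point. □

## References

1. G. S. Alberti, A. Felisi, M. Santacesaria, S. I. Trapasso, Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform, arXiv:2302.03577.
2. G. S. Alberti, M. Santacesaria, Infinite-dimensional inverse problems with finite measurements, Arch. Ration. Mech. Anal. **243** (2022), 1–31.
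3. Y. M. Assylbekov, Inverting the geodesic ray transform with finite measurements: stability and reconstruction, arXiv:2609.40015.
4. T. A. Bubba, G. Kutyniok, M. Lassas, M. März, W. Samek, S. Siltanen, V. Srinivasan, Learning the invisible: a hybrid deep learning-shearlet framework for limited angle computed tomography, Inverse Problems **35** (2019), 064002.
5. E. J. Candès, D. L. Donoho, Recovering edges in ill-posed inverse problems: optimality of curvelet frames, Ann. Statist. **30** (2002), 784–842.
6. R. A. DeVore, R. Howard, C. Micchelli, Optimal nonlinear approximation, Manuscripta Math. **63** (1989), 469–478.
7. E. Følner, On groups with full Banach mean value, Math. Scand. **3** (1955), 243–254.
8. K. J. Falconer, X-ray problems for point sources, Proc. London Math. Soc. (3) **46** (1983), 241–262.
9. R. J. Gardner, Symmetrals and X-rays of planar convex bodies, Arch. Math. **41** (1983), 183–189.
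10. R. J. Gardner, *Geometric Tomography*, 2nd ed., Cambridge University Press, 2006.
11. R. J. Gardner, M. Kiderlen, A solution to Hammer's X-ray reconstruction problem, Adv. Math. **214** (2007), 323–343.
12. R. J. Gardner, P. McMullen, On Hammer's X-ray problem, J. London Math. Soc. (2) **21** (1980), 171–175.
13. P. Gérard, Microlocal defect measures, Comm. Partial Differential Equations **16** (1991), 1761–1794.
14. K. Guo, D. Labate, Optimally sparse representations of 3D data with $C^2$ surface singularities using Parseval frames of shearlets, SIAM J. Math. Anal. **44** (2012), 851–886.
15. K. Guo, D. Labate, Optimal recovery of 3D X-ray tomographic data via shearlet decomposition, Adv. Comput. Math. **39** (2013), 227–255.
16. C. Hamaker, K. T. Smith, D. C. Solmon, S. L. Wagner, The divergent beam X-ray transform, Rocky Mountain J. Math. **10** (1980), 253–283.
17. A. Lasota, J. A. Yorke, On the existence of invariant measures for piecewise monotonic transformations, Trans. Amer. Math. Soc. **186** (1973), 481–488.
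18. F. Natterer, *The Mathematics of Computerized Tomography*, Teubner and Wiley, 1986.
19. E. T. Quinto, Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$, SIAM J. Math. Anal. **24** (1993), 1215–1225.
20. D. Tamari, A refined classification of semi-groups leading to generalised polynomial rings with a generalised degree concept, Proc. International Congress of Mathematicians, Amsterdam, 1954.
21. L. Tartar, H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations, Proc. Roy. Soc. Edinburgh Sect. A **115** (1990), 193–230.
22. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
23. A. Volčič, A three-point solution to Hammer's X-ray problem, J. London Math. Soc. (2) **34** (1986), 349–359.
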